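# Exact Recovery Probability and Phase Transition for Block Sparse Recovery With Redundant Blocks of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the blocks of a measurement matrix are rank deficient, only the contribution of each block to the observation can be recovered. For uniformly random block subspaces, Li, Huang, Liu, Wang, and Eldar placed the phase transition of $\ell'_{2,1}$ norm minimization, asymptotically, on the curve of a Gaussian matrix. In this article, we determine the recovery probability exactly. For real matrices of any size and with arbitrary block ranks, it equals that of a Gaussian problem with independent chi-distributed weights. This identity gives a new phase transition curve, with a transition window of the optimal order $\sqrt n$ for $n$ measurements and with absolute constants. For equal ranks and $s\ge2$ active blocks, at most half of the total, the Gaussian curve overestimates the threshold by a fraction of order $1/s$, up to rounding. It is therefore correct to first order if and only if $s\to\infty$. For complex matrices, we establish the new curve to first order at every rank, provided that a fixed fraction of the blocks is active.

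## I. INTRODUCTION

Block sparse recovery reconstructs a signal with few nonzero blocks from $y=\sum_{i=1}^d A_ix_i\in\mathbb K^n$. In applications such as frequency agile radar with missing frequencies, the blocks $A_i$ are rank deficient. The vectors $x_i$ are then not identifiable, but the contributions $A_ix_i$ may be. They are estimated by the program [2], [3]

$$P'_{\ell_{2,1}}:\quad \min_x\ \sum_{i=1}^d\|A_ix_i\|\quad\text{s.t.}\quad y=\sum_{i=1}^dA_ix_i. \tag{1}$$

Li et al. [1] studied (1) when the ranges of the blocks are independent uniformly random subspaces of dimension $r$. For $s$ active blocks and $\mathbb K=\mathbb R$, their main result places the phase transition at

$$\varphi=\inf_{\tau\ge0}\big\{s(r+\tau^2)+(d-s)\,\mathbb E(\chi_r-\tau)_+^2\big\}, \tag{2}$$

which is the curve for Gaussian matrices [4], [5]. Their proof adapts the universality method of [6] and is written for real matrices. It absorbs $r$ into constants, and its error terms are powers of $n+rd$. It is thus suited to bounded rank and to $n$ comparable with $rd$.

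Related work does not settle the other regimes. McCoy and Tropp [7] demix many independently rotated components, but their program is given the penalty value of each component, which here would reveal the active set. Kabashima et al. [8] studied $\ell_1$ minimization over concatenated random bases by the replica method. Chen et al. [9] proved the Gaussian $\ell_1$ threshold for a large class of real and complex matrices, including unions of random bases. Ghane et al. [10] extended the Gaussian min–max theorem to matrix variables, for a fixed number of blocks. The last two results are asymptotic. We know of no earlier finite-size formula for (1).

We make four contributions.

1) We express the recovery probability of (1) over $\mathbb R$ exactly, for all dimensions and all ranks, equal or not (Theorem 2).
2) We derive the phase transition curve, with tail bounds whose constants do not depend on $d$, $s$, or the ranks (Theorem 3).
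3) We determine the order of the error of (2). For large ranks, we obtain a closed-form threshold and the shape of the transition (Propositions 4 and 5).
4) We extend the new curve to complex matrices (Theorem 9).

The main new tool is Lemma 8, which shows that a certain random off-center ball and a random centered ellipsoid meet every convex set with the same probability. Its proof sums over faces, as is customary for random polytopes [12]. Lemma 7 extends to subspaces a distribution that Miles [11] found for random points on a sphere.

Section II gives the model and the background. Section III treats real matrices, Section IV treats complex matrices, and Section V concludes. Technical proofs are in the appendices.

We write $\mathbb K$ for $\mathbb R$ or $\mathbb C$, $\langle a,b\rangle=\operatorname{Re}a^{\mathrm H}b$, and $\|\cdot\|$ for the Euclidean norm. The coordinate vectors are $e_i$, and $\Pi_\ell$ keeps the first $\ell$ coordinates. The symbol $\chi_q$ denotes a chi variable with $q$ degrees of freedom, and chi variables in one expression are independent. Equality in law is written $\overset d=$, and $\inf\emptyset=\infty$. Positive constants $c,C$ may change from line to line.

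## II. PRELIMINARY KNOWLEDGE

### A. Blockwise Recovery and the Random Model

Blockwise recovery succeeds if every solution of (1) reproduces all the contributions $y_i=A_ix_i$. Let $V_i$ be the range of $A_i$. As in [1, Th. 2], success means that $(y_i)$ is the unique solution of

$$\min\ \sum_i\|v_i\|\quad\text{s.t.}\quad v_i\in V_i,\quad \sum_iv_i=y. \tag{3}$$

We use the model of [1] but allow unequal ranks $1\le r_i\le n-1$. Thus $V_i=\operatorname{range}(S_i)$ and $y_i=S_iz_i$, where the $z_i$ are fixed and the $S_i\in\mathbb K^{n\times r_i}$ are independent uniformly random matrices with orthonormal columns. By conditioning, this covers independent blocks $A_i$ whose laws are invariant under left orthogonal or unitary multiplication.

Let $p$ be the probability of success. Put

$$I=\{i:z_i\ne0\},\quad J=I^c,\quad s=|I|,\quad k=\sum_{i\in I}r_i,\quad \nu=(s-1)(n-1).$$

If $s=1$, then $p=1$ by the triangle inequality, since $y$ almost surely lies in no other $V_j$. We assume $s\ge2$ from now on.

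### B. Conic Integral Geometry

The conic intrinsic volumes of a closed convex cone $\mathcal C\subset\mathbb R^D$ form a probability distribution on $\{0,\dots,D\}$. Let $K$ have this distribution, and let $\mathcal C^\circ$ be the polar cone.

**PROPOSITION 1 ([5], [13]).** Suppose that $\mathcal C$ is not a subspace. Let $g\in\mathbb R^D$ and $G\in\mathbb R^{n\times D}$ be standard Gaussian. Then $\operatorname{dist}^2(g,\mathcal C^\circ)\overset d=\chi_K^2$, and

$$\mathbb P\{\ker G\cap\mathcal C\ne\{0\}\}=2\,\mathbb P\{K-n\in\{1,3,5,\dots\}\}.$$

This probability lies between $\mathbb P\{K>n\}$ and $\mathbb P\{K\ge n\}$.

## III. EXACT PHASE TRANSITION CURVE WITH $P'_{\ell_{2,1}}$

In this section $\mathbb K=\mathbb R$, unless stated otherwise.

### A. Main Results

*1) An Exact Gaussian Reformulation:* Take independent weights $\omega_0\sim\chi_\nu$ and $\omega_j\sim\chi_{n-r_j}$, $j\in J$. Define

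$$\mathcal C_\omega=\Big\{(a,b,(z_j)_{j\in J})\in\mathbb R\times\mathbb R^{k-1}\times\prod_{j\in J}\mathbb R^{r_j}:\ \sum_{j\in J}\omega_j\|z_j\|\le\omega_0a\Big\}.$$

Up to rotation, this is the closed descent cone of the weighted $\ell_{2,1}$ norm with weights $\omega_j$ on $J$ and $\omega_0/\sqrt s$ on $I$. With further independent variables $g_0\sim\mathcal N(0,1)$ and $\xi_j\sim\chi_{r_j}$, put

$$f(t)=\chi^2_{k-1}+(g_0+t\omega_0)^2+\sum_{j\in J}(\xi_j-t\omega_j)_+^2,\qquad X=\min_{t\ge0}f(t). \tag{4}$$

**THEOREM 2.** Let $G$ be an $n\times\sum_ir_i$ standard Gaussian matrix independent of the weights. For all $n$, $d$, ranks, and active sets with $s\ge2$,

$$p=\mathbb P\{\ker G\cap\mathcal C_\omega=\{0\}\}. \tag{5}$$

Consequently, $p=1-2\,\mathbb P\{K-n\in\{1,3,5,\dots\}\}$, where the law of the integer variable $K$ is determined by $\chi_K^2\overset d=X$.

As a check, take $n=3$, $d=4$, $s=2$, and all ranks equal to one. The convex hull of the eight signed columns is simplicial. It has 18 edges among 24 nonantipodal pairs, so $p=3/4$. In (5), the kernel is spanned by a Gaussian vector, and $\chi_2\chi_1$ is a standard exponential variable. The right side is therefore $1-\mathbb P\{E_0\ge E_1+E_2\}=3/4$, with independent exponentials $E_i$.

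*2) The Phase Transition Curve:* Minimizing $\mathbb Ef(t)$ gives

$$\psi(n)=\inf_{t\ge0}\Big\{k+(s-1)(n-1)t^2+\sum_{j\in J}\mathbb E\big(\chi_{r_j}-t\chi_{n-r_j}\big)_+^2\Big\}. \tag{6}$$

Let $n_*$ be the least integer $n>\max_ir_i$ with $\psi(n)\le n$.

**THEOREM 3.** There are absolute constants $c,C$ such that, for all parameters and all $0<\epsilon\le1$:

1) if $\psi(n)\le(1-\epsilon)n$, then $p\ge1-Ce^{-c\epsilon^2n}$;
2) if $\psi(n)\ge(1+\epsilon)n$, then $p\le Ce^{-c\epsilon^2n}$.

Moreover, $\psi$ is nonincreasing. Hence 1) applies when $n_*\le(1-\epsilon)n$, and 2) applies when $n_*-1\ge(1+\epsilon)n$.

The transition thus occurs at $n_*$, within a window of order $\sqrt{n_*}$. The ranks may be proportional to $n$, and $d$ may be exponentially large in $n$.

*3) Comparison With the Gaussian Curve:* In the next two results, all ranks equal $r$.

**PROPOSITION 4.** One always has

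$$\varphi-\frac{\varphi-sr}{s}\le n_*\le\varphi+2.$$

If $s\le d/2$ and $\varphi\ge100$, then also $n_*\le\lceil\varphi-\varphi/(500s)\rceil$.

Suppose that $2\le s\le d/2$ and $\varphi\to\infty$. It follows that $n_*/\varphi\to1$ if and only if $s\to\infty$. Likewise, $\varphi-n_*=O(\sqrt{n_*})$ if and only if $\varphi=O(s^2)$.

**PROPOSITION 5.** Fix $2\le s<d$ and let $r\to\infty$. Then $\varphi/r\to s(2-s/d)$, whereas $n_*/r$ tends to the larger root $x_*$ of

$$(d-1)\,x\,(x-s)=s(d-s)(x-1). \tag{7}$$

If $n/r\to x_*$, then, with $\Phi$ the standard normal distribution function,

$$p=\Phi\bigg(\frac{n-\psi(n)}{t_\infty\sqrt{2s(n-r)}}\bigg)+o(1),\qquad t_\infty=\frac{(d-s)\sqrt{x_*-1}}{(d-1)x_*-(d-s)}. \tag{8}$$

The proofs are in Appendices D and E. Formula (8) shows that the order $\sqrt n$ of the window in Theorem 3 cannot be reduced.

For $d=32$ and $s=2$, the threshold is about $3.359r$, while (2) gives about $3.875r$. At $n\approx3.5r$, recovery succeeds with probability tending to one, although (2) predicts failure. The curve of [1] therefore requires a restriction on the rank.

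### B. Proof of Theorem 2

We first reduce recovery to a comparison of two independent numbers. We then show that the square of each has the law of one plus the square of its Gaussian counterpart.

By right invariance of $S_i$, we may assume that $y_i$ is a positive multiple of the first column $u_i$ of $S_i$, for $i\in I$. Write $S_I=[S_i]_{i\in I}$, and let $b_I$ stack the vectors $e_1\in\mathbb K^{r_i}$, $i\in I$. For $k\le n$, put $\ell=n-k+1$ and

$$\rho=\min\{\|\lambda\|:S_I^{\mathrm H}\lambda=b_I\},\qquad Z_\ell=\inf\Big\{\sum_{j\in J}\|v_j\|:\ v_j\in V_j,\ \Pi_\ell\sum_{j\in J}v_j=e_1\Big\}.$$

These variables are independent.

**LEMMA 6.** Over either field, $p=0$ if $k>n$, and $p=\mathbb P\{Z_\ell>\rho\}$ if $k\le n$.

*Proof.* See Appendix A. ∎

**LEMMA 7.** Let $k\le n$. Over $\mathbb R$, $\rho^2\overset d=1+\chi^2_\nu/\chi^2_\ell$. Over $\mathbb C$, $\rho^2\overset d=1+\chi^2_{2(s-1)n}/\chi^2_{2\ell}$.

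*Proof.* See Appendix B. ∎

**LEMMA 8.** Let $1\le r\le n-1$. Let $g\in\mathbb R^r$ and $H\in\mathbb R^{(n-1)\times r}$ be standard Gaussian and $\omega\sim\chi_{n-r}$, all independent. With $\mu=g/\omega$ and $W=H^{\mathrm T}H$, define

$$N(y)=\sqrt{\|y\|^2+\langle\mu,y\rangle^2}-\langle\mu,y\rangle,\qquad N'(y)=\omega\|W^{-1/2}y\|.$$

Then $\inf_DN\overset d=\inf_DN'$ for every convex set $D\subset\mathbb R^r$.

*Proof.* See Appendix C. ∎

If $k>n$, the first $k$ columns of $G$ have a nonzero null vector $(a,b)$, and we may take $a\ge0$. Both sides of (5) then vanish. Assume $k\le n$. Note that $\ell\le n-1$, because $k\ge2$.

*Step 1. Remove one coordinate.* Fix $t>0$. By rotation invariance, the law of $Z_\ell$ is unchanged if the frame $e_1,\dots,e_\ell$ in its definition is replaced by

$$(e_n+te_1)/\sqrt{1+t^2},\ e_2,\ \dots,\ e_\ell.$$

In this frame, by homogeneity, $Z_\ell<\sqrt{1+t^2}$ means that there are $v_j\in V_j$ whose sum $w$ satisfies $w_2=\dots=w_\ell=0$ and $\sum_j\|v_j\|<w_n+tw_1$. Move $w_n$ to the left side, which remains nonnegative. The event becomes $\tilde Z<t$, where

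$$\tilde Z=\inf\Big\{\sum_{j\in J}\big(\|v_j\|-\langle e_n,v_j\rangle\big):\ v_j\in V_j,\ \Pi_\ell\sum_jv_j=e_1\Big\}.$$

Since $Z_\ell\ge1$ and $t$ is arbitrary, $Z_\ell^2\overset d=1+\tilde Z^2$.

*Step 2. Parametrize the subspaces.* Let $O_j$ be a uniformly random $(n-1)\times r_j$ matrix with orthonormal columns, and let $\mu_j$ be as in Lemma 8, all independent. Then

$$V_j\overset d=\{(O_jy,\langle\mu_j,y\rangle):y\in\mathbb R^{r_j}\}.$$

Indeed, both laws are invariant under the stabilizer of $e_n$, whose orbits are determined by the length of the projection of $e_n$ onto the subspace. On the right, the squared length is $\|\mu_j\|^2/(1+\|\mu_j\|^2)$. This has the law $\mathrm{Beta}(r_j/2,(n-r_j)/2)$, as on the left. Therefore

$$\tilde Z\overset d=\inf\Big\{\sum_jN_j(y_j):\ \sum_j\Pi_\ell O_jy_j=e_1\Big\}, \tag{9}$$

where the $N_j$ are independent functions of the first type in Lemma 8.

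*Step 3. Exchange the blocks one at a time.* Both $N$ and $N'$ are nonnegative, convex, and positively homogeneous. Fix $j$ and $t>0$, and condition on everything except $N_j$. Let $D$ be the set of $y_j$ for which there exist $(y_i)_{i\in J\setminus\{j\}}$ and $a\in\mathbb R$ with

$$\sum_{i\in J}\Pi_\ell O_iy_i=ae_1,\qquad ta-\sum_{i\ne j}N_i(y_i)>1.$$

This set is convex and does not depend on $N_j$.

The infimum in (9) is less than $t$ if and only if $\inf_DN_j<1$. In one direction, a feasible point with $N_j(y_j)<t-\sum_{i\ne j}N_i(y_i)$ can be rescaled so that 1 lies strictly between the two sides. In the other direction, $\sum_iN_i(y_i)<ta$ forces $a>0$, and we divide by $a$.

By Lemma 8, replacing $N_j$ by $N_j'$ preserves the law of (9). The argument remains valid after other blocks have been replaced, so we replace all of them. Now substitute $y_j=W_j^{1/2}z_j$. By polar decomposition, $O_jW_j^{1/2}$ is standard Gaussian. Hence

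$$Z_\ell^2\overset d=1+Z'^2,\qquad Z'=\inf\Big\{\sum_j\omega_j\|z_j\|:\ \sum_jG_jz_j=e_1\Big\}, \tag{10}$$

where the $G_j\in\mathbb R^{\ell\times r_j}$ are standard Gaussian, independent of each other and of the weights.

*Step 4. Identify the Gaussian problem.* Split $G=[g,B,G_J]$ according to the coordinates $(a,b,z)$. A nonzero vector in $\ker G\cap\mathcal C_\omega$ has $a>0$, since $a=0$ forces $z=0$ and then $b=0$.

Project the equations onto $\operatorname{range}(B)^\perp$, which has dimension $\ell$, and rotate the image of $g$ to $-\chi_\ell e_1$. The image of $G_J$ is standard Gaussian and independent of $\chi_\ell$. A nonzero vector in the intersection thus exists exactly when $\chi_\ell Z'\le\omega_0$. By (10) and Lemmas 6 and 7,

$$\mathbb P\{\ker G\cap\mathcal C_\omega=\{0\}\}=\mathbb P\{1+Z'^2>1+\omega_0^2/\chi_\ell^2\}=\mathbb P\{Z_\ell>\rho\}=p.$$

Finally,

$$\mathcal C_\omega^\circ=\{(-t\omega_0,0,(z_j)):\ t\ge0,\ \|z_j\|\le t\omega_j\}.$$

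The squared distance of a standard Gaussian vector to this cone has the law of $X$. Apply Proposition 1 and average over the weights. The law of $K$ is determined because $\mathbb E(1+2\theta)^{-K/2}=\mathbb Ee^{-\theta X}$ for all $\theta\ge0$. ∎

### C. Proof of Theorem 3

Both $\mathbb P\{\chi_n^2\ge n\}$ and $\mathbb P\{\chi_n^2\le n\}$ are bounded below by a positive absolute constant. Theorem 2 and Proposition 1 therefore give

$$1-p\le\mathbb P\{K\ge n\}\le C\,\mathbb P\{X\ge n\},\qquad p\le\mathbb P\{K\le n\}\le C\,\mathbb P\{X\le n\}. \tag{11}$$

Put $Y(t)=\sqrt{f(t)}$ and $m(t)=\sqrt{\mathbb Ef(t)}$. Both are convex, being norms of nonnegative convex functions, and $\min_t m(t)^2=\psi(n)$.

Write each chi variable as the norm of a Gaussian vector. The terms of (4) involve disjoint sets of variables, so $Y(t)$ is a $\sqrt{1+t^2}$-Lipschitz function of these vectors. In particular, $|m(t)-\mathbb EY(t)|\le\sqrt{\operatorname{var}Y(t)}\le\sqrt{1+t^2}$. Gaussian concentration yields

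$$\mathbb P\{|Y(t)-m(t)|\ge u\}\le Ce^{-cu^2},\qquad 0\le t\le2. \tag{12}$$

*Success.* If $\psi(n)\le(1-\epsilon)n$, the minimizer $t_*$ in (6) satisfies $t_*^2\le(n-k)/\nu\le1$ and $m(t_*)\le(1-\epsilon/2)\sqrt n$. Since $X\le Y(t_*)^2$, statement 1) follows from (11) and (12).

*Failure.* If $\psi(n)\ge(1+\epsilon)n$, then $m(t)\ge\sqrt n+5u$ for all $t$, where $u=\epsilon\sqrt n/15$. For $t\ge2$ we have $Y(t)\ge2\omega_0-|g_0|$. As $\nu\ge n-1$, this exceeds $\sqrt n$ except with probability $Ce^{-cn}$.

Let $m$ attain its minimum $m_0$ over $[0,2]$ at $t_0$. Put

$$[t_-,t_+]=\{t\in[0,2]:m(t)\le m_0+2u\},\qquad \bar t=(t_-+t_+)/2.$$

Except with probability $Ce^{-cu^2}$, we have $|Y-m|<u$ at the four points $t_0,t_-,t_+,\bar t$. If $t_\pm$ is interior to $[0,2]$, then $Y(t_\pm)>m_0+u>Y(t_0)$. By convexity, $Y$ attains its minimum over $[0,2]$ in $[t_-,t_+]$. For $t$ in that interval,

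$$Y(t)\ge2Y(\bar t)-Y(2\bar t-t)\ge2Y(\bar t)-\max_\pm Y(t_\pm)>m_0-5u\ge\sqrt n.$$

Thus $X>n$, and (11) gives statement 2).

*Monotonicity.* Substitute $t=\tau/\sqrt{n-1}$ in (6). The dependence on $n$ is then confined to the terms $\mathbb E(\xi_j-\tau\sqrt{Q_j})_+^2$, where

$$Q_j=\frac{n-r_j}{n-1}\cdot\frac{\chi^2_{n-r_j}}{n-r_j}.$$

The function $x\mapsto(\xi_j-\tau\sqrt x)_+^2$ is convex and nonincreasing. The first factor of $Q_j$ is nondecreasing in $n$. The second is a sample mean, which decreases in convex order as $n$ grows. Each term is therefore nonincreasing in $n$. ∎

## IV. EXTENSION TO COMPLEX MEASUREMENT MATRICES

Radar measurements are complex. A random complex subspace is not uniformly distributed among real subspaces, so doubling the dimensions requires proof.

### A. Phase Transition Curve in the Complex Case

Let all complex ranks equal $r$. Define $\psi^c(n)=\frac12\psi(2n)$, where $\psi$ is computed with ranks $2r$.

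**THEOREM 9.** Let $\mathbb K=\mathbb C$ and fix $\kappa,\epsilon\in(0,1)$. Let $n\to\infty$, with $r<n$, $s$, and $d$ varying arbitrarily subject to $s\ge\max(2,\kappa d)$. If $\psi^c(n)\le(1-\epsilon)n$, then $p\to1$. If $\psi^c(n)\ge(1+\epsilon)n$, then $p\to0$.

For fixed $r$, Proposition 4 shows that this agrees to first order with the complex curve stated in [1]. For fixed $s$ and $d$, the threshold is instead given by (7).

### B. Proof of Theorem 9

Let $Z_q^{\mathbb C}$ denote $Z_q$ for $d-s$ complex subspaces of dimension $r$ in $\mathbb C^n$. Let $Z_{2q}^{\mathbb R}$ denote $Z_{2q}$ for $d-s$ real subspaces of dimension $2r$ in $\mathbb R^{2n}$. Constants may now depend on $\kappa$ and $\epsilon$.

**LEMMA 10.** Suppose that $s\ge\max(2,\kappa d)$, $sr\le n\le dr$, and $cn\le q\le(d-s)r-cn$. Then $(Z_q^{\mathbb C}-Z_{2q}^{\mathbb R})/\sqrt d\to0$ in probability, under any coupling.

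*Proof.* See Appendix F. ∎

We have $sr\le\psi^c(n)\le dr$. If $n<sr$, then $p=0$. If $n\ge dr$, all columns are independent and $p=1$. So assume $sr\le n<dr$.

Put $h=\lfloor\epsilon\kappa n/4\rfloor$, so that $h\le k/4$. Take $q=\ell-h$ under the first hypothesis and $q=\ell+h$ under the second. In the first case, $\epsilon n\le\ell\le(d-s)r$. In the second, $1\le\ell\le(d-s)r-\epsilon n+1$. Hence Lemma 10 applies to $q$ in both cases.

Consider a real model in dimension $2n$ with $d-s$ inactive blocks of rank $2r$. Give it $s$ active blocks of total rank

$$k'=2n+1-2q=2k-1\pm2h.$$

This is possible because $s\le k'\le2n$. For this model, (6) equals $2\psi^c(n)-1\pm2h$. Let $\rho'$ be its variable $\rho$. By Theorem 3 and Lemma 6, with probability tending to one, $Z_{2q}^{\mathbb R}>\rho'$ in the first case and $Z_{2q}^{\mathbb R}\le\rho'$ in the second.

Lemma 7 gives

$$\rho'^2\overset d=1+\chi^2_{(s-1)(2n-1)}/\chi^2_{2q},\qquad \rho^2\overset d=1+\chi^2_{2(s-1)n}/\chi^2_{2\ell}.$$

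Here $q\asymp|q-\ell|\asymp n$ and $s-1\asymp d$. So, with probability tending to one, $\rho'\ge\rho+c\sqrt d$ in the first case and $\rho'\le\rho-c\sqrt d$ in the second.

Finally, $Z_q^{\mathbb C}$ is nondecreasing in $q$. Lemma 10 gives $Z_\ell^{\mathbb C}\ge Z_q^{\mathbb C}>\rho$ in the first case and $Z_\ell^{\mathbb C}\le Z_q^{\mathbb C}<\rho$ in the second, again with probability tending to one. Lemma 6 completes the proof. ∎

## V. CONCLUSION

Blockwise recovery from uniformly random real subspaces has exactly the success probability of a randomly weighted Gaussian problem. This gives the phase transition for all ranks and sparsity levels, and it identifies when the curve of [1] is accurate.

The identity is specific to (1) and does not address the general convex sets of [1, Prop. 3]. Over $\mathbb C$, we have proved the curve only to first order and for $s\ge\kappa d$. The structured matrix of frequency agile radar lies outside the model considered here.

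## APPENDIX A: PROOF OF LEMMA 6

Expose the columns of the $S_i$ in any order. Each new column is uniform on the unit sphere of $F^\perp$, where $F$ is spanned by the earlier columns of its block. A proper subspace containing $F$ cannot contain $F^\perp$. Hence any $n$ or fewer columns are almost surely independent.

Let $k>n$. Optimality in (3) requires a Lagrange multiplier with $S_I^{\mathrm H}\lambda=b_I$. Expose $n$ active columns, starting with two of the $u_i$. Their equations determine $\lambda$. Also $\|\lambda\|>1$, because $\lambda$ has inner product 1 with two distinct unit vectors.

For the next column, $\dim F^\perp\ge2$, and the projection of $\lambda$ onto $F$ has norm at most 1. Its projection onto $F^\perp$ is therefore nonzero, so the next equation holds with probability zero. Thus $p=0$.

Let $k\le n$, and let $\lambda_0\in V_I=\operatorname{range}(S_I)$ be the solution of norm $\rho$. Feasible directions $(v_i)$ of (3) correspond bijectively to tuples $(v_j)_{j\in J}$ with $w=\sum_Jv_j\in V_I$. Since $\lambda_0$ projects to $u_i$ on each active $V_i$, the directional derivative of the objective is

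$$\sum_J\|v_j\|+\sum_I\langle u_i,v_i\rangle=\sum_J\|v_j\|-\langle\lambda_0,w\rangle.$$

Condition on $S_I$, and rotate so that $\lambda_0=\rho e_1$ and $V_I^\perp=\operatorname{span}(e_2,\dots,e_\ell)$. This preserves the law of the inactive subspaces. If $Z_\ell>\rho$, the derivative is positive in every nonzero feasible direction. If $Z_\ell<\rho$, it is negative in some direction. Equality has probability zero, by independence and Lemma 7. ∎

## APPENDIX B: PROOF OF LEMMA 7

Let $\beta=\dim_{\mathbb R}\mathbb K$, $m=n-k$, and $a=(s-1)(\beta n+\beta-2)$. We must show that $\rho^{-2}\sim\mathrm{Beta}(\beta\ell/2,a/2)$.

Append $m$ independent Gaussian columns to obtain a square matrix $T=[S_I,B]$. Let $\lambda_*$ solve $T^{\mathrm H}\lambda_*=(b_I,0)$. As in Appendix A, $\|\lambda_*\|>1$ almost surely.

*Step 1. The density of $\lambda_*$.* Let $\pi_\lambda$ be the density of $T^{\mathrm H}\lambda$, and let $\phi$ be continuous with compact support in $\{\|\lambda\|>1\}$. The change of variables $b=T^{\mathrm H}\lambda$ and Fubini's theorem give, for almost every $b$,

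$$\mathbb E\,\phi(T^{-\mathrm H}b)=\int\phi(\lambda)\,\pi_\lambda(b)\,\mathbb E\big[|\det T|^\beta\,\big|\,T^{\mathrm H}\lambda=b\big]\,d\lambda. \tag{13}$$

Put $R=\|\lambda\|$. The density of $S_i^{\mathrm H}\lambda$ at $b_i$ is a constant times

$$R^{-\beta r_i}\big(1-\|b_i\|^2/R^2\big)^{\beta(n-r_i)/2-1}.$$

Rotate $\lambda$ to $Re_1$. Conditionally, $S_i$ has first row $b_i^{\mathrm H}/R$. Its other rows form $O_i(\mathrm{Id}-b_ib_i^{\mathrm H}/R^2)^{1/2}$, with $O_i$ uniform among $(n-1)\times r_i$ matrices with orthonormal columns. For $B$, conditioning fixes only the first row.

These descriptions show that the right side of (13) is continuous near $b=(b_I,0)$. So is the left side, by dominated convergence. Hence (13) holds at that point.

Put $\gamma=\sqrt{1-R^{-2}}$. Then $\pi_\lambda(b_I,0)\propto R^{-\beta n}\gamma^{\beta(sn-k)-2s}$. The first row of $T$ equals $1/R$ in $s$ columns and vanishes elsewhere. Divide those columns by $\gamma$, and then multiply the first row by $R\gamma$. The resulting matrix has a law that does not depend on $R$. The conditional expectation in (13) is therefore proportional to $(\gamma^{s-1}/R)^\beta$.

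In polar coordinates, $\|\lambda_*\|$ thus has density proportional to $R^{-\beta-1}\gamma^{a+\beta m-2}$. Equivalently,

$$\|\lambda_*\|^{-2}\sim\mathrm{Beta}\big(\beta/2,(a+\beta m)/2\big).$$

*Step 2. Remove the added columns.* If $m=0$, we are done. Otherwise, given $S_I$, the vector $\lambda_*$ spans a uniform line in the $\ell$-dimensional space $\mathbb K\lambda_0\oplus V_I^\perp$, and its component along $\lambda_0$ has length $\rho$. Hence $\rho^2/\|\lambda_*\|^2\sim\mathrm{Beta}(\beta/2,\beta m/2)$, independently of $\rho$.

Dividing moments gives, for every integer $j\ge0$,

$$\mathbb E\rho^{-2j}=\frac{(\beta\ell/2)_j}{((\beta\ell+a)/2)_j},$$

where $(\cdot)_j$ is the rising factorial. These moments determine the claimed beta law. ∎

## APPENDIX C: PROOF OF LEMMA 8

For $t>0$,

$$\{N\le t\}=\{y:\|y\|^2-2t\langle\mu,y\rangle\le t^2\}, \tag{14}$$

which is a ball centered at $t\mu$. The sublevel sets of $N'$ are ellipsoids. Both functions are smooth away from 0 and have a unique minimizer on each nonempty closed convex set.

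*Step 1. Affine subspaces.* Let $L$ be an affine subspace of codimension $l$ that does not contain 0. We claim that the minimum on $L$, the minimizer, and the direction of the gradient there have the same joint law for $N$ and $N'$.

By rotation and scaling, take $L=\{(1,0,y_3)\}\subset\mathbb R\times\mathbb R^{l-1}\times\mathbb R^{r-l}$. Put $q=n-l$. We show that in both cases the joint law is

$$(\text{minimum},\ y_3)=\frac{(\omega,g_3)}{\alpha},\qquad \text{gradient}\ \propto\ (\gamma,g_2,0), \tag{15}$$

where $\omega\sim\chi_{n-r}$, $\alpha\sim\chi_q$, $\gamma\sim\chi_{q+1}$, and the standard Gaussian vectors $g_2\in\mathbb R^{l-1}$ and $g_3\in\mathbb R^{r-l}$ are all independent.

*The ellipsoid.* Split $H=[h_1,H_2,H_3]$. We have $N'(y)=\omega\min\{\|x\|:H^{\mathrm T}x=y\}$, and the minimizing $x$ is $HW^{-1}y$.

Let $h=h_1-H_2H_2^\dagger h_1$, where $\dagger$ denotes the pseudoinverse, and let $\alpha=\|h\|\sim\chi_q$. The shortest $x$ with $h_1^{\mathrm T}x=1$ and $H_2^{\mathrm T}x=0$ is $h/\alpha^2$. Hence the minimum is $\omega/\alpha$, and $y_3=g_3/\alpha$ with $g_3=H_3^{\mathrm T}h/\alpha$. This vector $g_3$ is standard Gaussian and independent of $(h_1,H_2)$.

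The gradient is a positive multiple of $W^{-1}y=\alpha^{-2}(1,-H_2^\dagger h_1,0)$. Given $H_2$, the vector $H_2^\dagger h_1$ is centered Gaussian with covariance $(H_2^{\mathrm T}H_2)^{-1}$. It is independent of $\alpha$, whose conditional law does not depend on $H_2$. For a fixed unit vector $u$, the distance from a Gaussian column to the span of the others gives

$$1/\big(u^{\mathrm T}(H_2^{\mathrm T}H_2)^{-1}u\big)\sim\chi^2_{q+1}.$$

By rotation invariance, $H_2^\dagger h_1\overset d=g_2/\gamma$. This proves (15) for $N'$.

*The ball.* Split $g=(g_1,g_2,g_3)$, and put

$$a=\sqrt{\omega^2+\|g_3\|^2}\sim\chi_q,\qquad \gamma=\sqrt{a^2+g_1^2}\sim\chi_{q+1}.$$

Write the minimum as $t=\theta\omega$. The ball (14) touches $L$ at the projection $(1,0,\theta g_3)$ of its center. Equality in (14) reads $1-2\theta g_1-\theta^2a^2=0$, so $\theta=1/(g_1+\gamma)$. The outer normal at the contact point is

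$$(1-\theta g_1,\,-\theta g_2,\,0)=\theta(\gamma,-g_2,0).$$

Write $(g_1,a)=\gamma(\cos2\vartheta,\sin2\vartheta)$ with $0<\vartheta<\pi/2$. Then

$$(t,y_3)=\tan\vartheta\cdot\frac{(\omega,g_3)}{a}.$$

The variables $\gamma$, $\vartheta$, $(\omega,g_3)/a$, and $g_2$ are independent. The density of $\vartheta$ is proportional to $\sin^{q-1}2\vartheta$, and hence to $\sin^{q-1}\vartheta\cos^{q-1}\vartheta$. Therefore $\tan\vartheta$ has the law of a ratio of two independent $\chi_q$ variables.

Multiplying the direction $(\omega,g_3)/a$ by the numerator of this ratio restores the law of $(\omega,g_3)$. The denominator plays the role of $\alpha$. This proves (15) for $N$.

*Step 2. Polytopes.* Let $D$ be a polytope. If $0\in D$, both minima vanish, so assume $0\notin D$. The minimizer on $D$ lies in the relative interior of exactly one face $F$. This happens precisely when the minimizer on $\operatorname{aff}F$ lies in $\operatorname{relint}F$ and the negative gradient there lies in the normal cone of $D$ along $F$. In that case the two minima agree.

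Faces with $0\in\operatorname{aff}F$ never qualify. For every other face, Step 1 shows that this event, intersected with $\{\text{minimum}\le t\}$, has the same probability for $N$ and $N'$. Summing over the faces proves the lemma for $D$.

*Step 3. General convex sets.* For nonempty $D$, take the convex hulls of the initial segments of a dense sequence in $D$. By continuity, the minima over these polytopes converge pointwise to the infimum over $D$. Equality in law passes to the limit. ∎

## APPENDIX D: PROOF OF PROPOSITION 4

Put $T(\tau)=(d-s)\mathbb E(\chi_r-\tau)_+^2$, and recall that $k=sr$.

*Lower bound.* Since $\mathbb E\chi_{n-r}\le\sqrt{n-1}$, Jensen's inequality gives

$$\psi(n)\ge k+\inf_\tau\{(s-1)\tau^2+T(\tau)\}\ge k+(1-1/s)(\varphi-k).$$

Now use $n_*\ge\psi(n_*)$.

*Upper bounds.* The ratio of the density of $\chi_q$ to that of $\mathcal N(\sqrt{q-1},1/2)$ has logarithmic derivative $(x-\sqrt{q-1})^2/x\ge0$ on $x>0$. So $\chi_q$ stochastically dominates this normal law.

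Moreover, for independent standard Gaussian vectors $g,g'\in\mathbb R^r$,

$$\|g\|+\tfrac t{\sqrt2}\big\langle g/\|g\|,g'\big\rangle\le\big\|g+\tfrac t{\sqrt2}g'\big\|.$$

Together, these facts imply

$$\mathbb E(\chi_r-t\chi_{n-r})_+^2\le\mathbb E\Big(\sqrt{1+t^2/2}\,\chi_r-t\sqrt{n-r-1}\Big)_+^2. \tag{16}$$

Let $\tau$ be the minimizer in (2). We claim that $\psi(n)\le n$ whenever

$$n\ge k+2\quad\text{and}\quad n\ge\varphi-\frac{(n-k-2)\tau^2}{2(n-r-1)}. \tag{17}$$

Put $\theta=\tau^2/(n-r-1)$. Since $s(n-r-1)=\nu+n-k-1$, the second condition is equivalent to

$$\nu\theta+T(\tau)\le(n-k)(1-\theta/2).$$

In particular $\theta<2$. Choose $t^2=\theta/(1-\theta/2)$ in (6). By (16),

$$\psi(n)\le k+\frac{\nu\theta+T(\tau)}{1-\theta/2}\le n.$$

This proves the claim. It follows that $n_*\le\max(\lceil\varphi\rceil,k+2)\le\varphi+2$.

Now let $s\le d/2$. Stationarity gives

$$s\tau=(d-s)\mathbb E(\chi_r-\tau)_+\ge s(\mathbb E\chi_r-\tau),$$

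so $\mathbb E\chi_r\le2\tau$. As $(\mathbb E\chi_r)^2\ge2r/\pi$, we obtain $r\le2\pi\tau^2$ and $r/\mathbb E\chi_r\le\pi\tau$.

The function $T$ is log-concave by Prékopa's theorem. Hence

$$\frac{\mathbb E(\chi_r-\tau)_+^2}{\mathbb E(\chi_r-\tau)_+}\le\frac r{\mathbb E\chi_r},$$

which gives $T(\tau)\le\pi s\tau^2$. Therefore $\varphi\le(1+3\pi)s\tau^2\le11s\tau^2$, and $\varphi-k\ge s\tau^2\ge\varphi/11$.

For $\varphi\ge100$ and $n=\lceil\varphi-\varphi/(500s)\rceil$, we have $n-k-2\ge\varphi/15$ and $n-r-1\le\varphi$. The term subtracted in (17) is thus at least $\varphi/(330s)$. So (17) holds, and $n_*\le n$. ∎

## APPENDIX E: PROOF OF PROPOSITION 5

Let $x=n/r$ stay in a compact subset of $(1,\infty)$. The minimizer $t_*$ in (6) is bounded, since $\nu t_*^2\le dr$. The variable $\chi_q-\sqrt q$ has mean $O(q^{-1/2})$ and bounded second moment. Hence, for bounded $t$,

$$\mathbb E(\chi_r-t\chi_{n-r})_+^2=r\big(1-t\sqrt{x-1}\big)_+^2+O(1).$$

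Minimizing over $t$ yields

$$\psi(n)=r\Big[s+\frac{(d-s)(s-1)x}{(d-1)x-(d-s)}\Big]+O(1). \tag{18}$$

The bracket decreases in $x$, and its unique fixed point in $(1,\infty)$ is $x_*$. Since $\psi$ is monotone, $n_*/r\to x_*$. The same computation applied to (2) gives the limit of $\varphi/r$.

Let $n/r\to x_*$. Then $t_*\to t_\infty$ and $t_\infty\sqrt{x_*-1}<1$. The delta method shows that $f(t_*)-\psi(n)$ is asymptotically centered normal, with variance

$$2k+4\nu t_*^2+2\nu t_*^4+2(1+t_*^2)\big(\psi(n)-k-\nu t_*^2\big)+o(n)=2n+2s(n-r)t_\infty^2+o(n).$$

The derivative $f'(t_*)$ has mean zero, and its variance is $O(n)$ by the Gaussian Poincaré inequality. Since $f(t)-\omega_0^2t^2$ is convex,

$$0\le f(t_*)-X\le f'(t_*)^2/(4\omega_0^2).$$

The right side is bounded in probability. So $X$ has the same normal limit as $f(t_*)$.

Realize $X$ as $\chi_K^2$. Then $\mathbb E(X-K)^2=2\mathbb EK=O(n)$, so $K/n\to1$ in probability. Conditioning on $K$ gives

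$$\mathbb Ee^{i\theta(X-\psi(n))/\sqrt n}=e^{-\theta^2}\,\mathbb Ee^{i\theta(K-\psi(n))/\sqrt n}+o(1).$$

Hence $K-\psi(n)$ is asymptotically centered normal with variance $2s(n-r)t_\infty^2$. Formula (8) follows from $\mathbb P\{K<n\}\le p\le\mathbb P\{K\le n\}$. ∎

## APPENDIX F: PROOF OF LEMMA 10

Write $V_j=\operatorname{range}(G_j)$ with $G_j\in\mathbb R^{2n\times2r}$. In the real model, $G_j$ is standard Gaussian. In the complex model, it is the real form of a complex Gaussian matrix whose real and imaginary parts have unit variance.

Let $G=[G_j]_{j\in J}$. Let $\Gamma$ consist of the $2q$ rows of $G$ that belong to the first $q$ complex coordinates. In both models, the variable of interest is

$$Z=\min\Big\{\sum_j\|G_jx_j\|:\Gamma x=e_1\Big\}.$$

The hypotheses give $n\asymp dr$ and $r\le n/2$.

*Step 1. Bound the saddle point.* Let $a\ge b$. With unit-variance entries, the singular values of a real or complex Gaussian $a\times b$ matrix lie in $[\sqrt a-\sqrt b-u,\sqrt a+\sqrt b+u]$ except with probability $Ce^{-c'a}$, when $u=c\sqrt a$ [14], [15]. Thus, with probability tending to one, all singular values of $\Gamma$ and of every $G_j$ lie in $[c\sqrt n,C\sqrt n]$.

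Write $\|x\|_{2,1}=\sum_j\|x_j\|$. Since $(\xi-\tau)_+\le\xi^2/(4\tau)$, the set $\{\|x\|=1,\ \|x\|_{2,1}\le\theta\sqrt d\}$ has Gaussian width at most

$$\inf_{\tau>0}\Big\{\tau\theta\sqrt d+\sqrt{d\,\mathbb E(\chi_{2r}-\tau)_+^2}\Big\}\le\inf_{\tau>0}\sqrt d\,(\tau\theta+r/\tau)=2\sqrt{\theta rd}.$$

For a small constant $\theta$, this is below $\sqrt q/2$. By Gordon's escape theorem [16], a closed subset of the sphere with such a width misses the kernel of $q$ independent real Gaussian rows, except with probability $Ce^{-cq}$. In both models, $\Gamma$ contains $q$ such rows. Hence $\|x\|\le C\|x\|_{2,1}/\sqrt d$ on $\ker\Gamma$.

On these events, the least-norm feasible point $x^0$ satisfies $\|x^0\|\le C/\sqrt n$. So $Z\le C\sqrt d$, and a minimizer $x$ has $\|x\|_{2,1}\le C\sqrt{d/n}$. Applying the kernel bound to $x-x^0$ gives $\|x\|\le C_0/\sqrt n$.

A Lagrange multiplier $\lambda\in\mathbb R^{2q}$, padded with zeros, satisfies $G_j^{\mathrm T}\lambda=G_j^{\mathrm T}w_j$ for subgradients $w_j$ with $\|w_j\|\le1$. Thus $\|\Gamma^{\mathrm T}\lambda\|\le C\sqrt{nd}$ and $\|\lambda\|\le C_0\sqrt d$.

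*Step 2. Regularize.* Put $\alpha_1=n^{3/4}\sqrt d$, $\alpha_2=n^{-1/4}/\sqrt d$, and $u_j=w_j-\lambda$. Define

$$F(G)=\min_{\|x\|\le C_0/\sqrt n}\ \max_{\substack{\|\lambda\|\le C_0\sqrt d\\ \|w_j\|\le1}}\Big\{\lambda_1+\sum_j\langle u_j,G_jx_j\rangle+\frac{\alpha_1}2\|x\|^2-\frac{\alpha_2}2\|(\lambda,w)\|^2\Big\}.$$

By Step 1, $|F-Z|\le Cn^{-1/4}\sqrt d$ with probability tending to one. Also, $F$ is $C\sqrt{d/n}$-Lipschitz in $G$, so its variance is $O(d/n)$ in both models. It remains to compare the two expectations.

*Step 3. Interpolate.* Add $\eta$ times a logarithmic barrier for the constraint on $x$, and subtract $\eta$ times such barriers for $\lambda$ and the $w_j$. The saddle point becomes interior and depends smoothly on $G$. As $\eta\to0$, the values converge to $F$ with a common Lipschitz constant. A bound uniform in $\eta$ therefore suffices.

Let $\mathcal H$ be the Hessian of the objective in the variables $x$ and $(\lambda,w)$. After rescaling these by $\sqrt{\alpha_1}$ and $\sqrt{\alpha_2}$, it satisfies

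$$\langle(a,-b),\mathcal H(a,b)\rangle\ge\|a\|^2+\|b\|^2,$$

so its inverse has norm at most 1. In the original variables, $\mathcal H^{-1}$ is thus bounded, and its off-diagonal block has norm at most $(\alpha_1\alpha_2)^{-1/2}=n^{-1/4}$.

Let $T_j$ be the map $(\lambda,w)\mapsto u_j$, so that $\|T_j\|\le\sqrt2$. The second derivative of the saddle value along a perturbation $E$ of $G_j$ is $-v^{\mathrm T}\mathcal H^{-1}v$. Here $v$ has $E^{\mathrm T}u_j$ in the slot of $x_j$, has $T_j^{\mathrm T}Ex_j$ in the slot of $(\lambda,w)$, and vanishes elsewhere.

Average over an independent $E$ drawn from either model. In both, $Ex_j$ has covariance $\|x_j\|^2\mathrm{Id}$ and $E^{\mathrm T}u_j$ has covariance $\|u_j\|^2\mathrm{Id}$. Only the cross covariance differs:

$$\mathbb E\big[(Ex_j)(E^{\mathrm T}u_j)^{\mathrm T}\big]=\begin{cases}u_jx_j^{\mathrm T},&\text{real model},\\ u_jx_j^{\mathrm T}-(iu_j)(ix_j)^{\mathrm T},&\text{complex model},\end{cases}$$

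where multiplication by $i$ is viewed as a real orthogonal map.

Along the path $\sqrt t\,G^{\mathbb C}+\sqrt{1-t}\,G^{\mathbb R}$, Gaussian integration by parts expresses the derivative of the expected value as half the difference of these averaged second derivatives, summed over $j$. Therefore

$$|\mathbb EF(G^{\mathbb C})-\mathbb EF(G^{\mathbb R})|\le Cn^{-1/4}\sup\sum_j\|u_j\|\,\|x_j\|\le Cd\,n^{-3/4}\le Cn^{-1/4}\sqrt d,$$

where the supremum is over the constraint sets and the last step uses $d\le Cn$. Together with Step 2, this proves the lemma. ∎
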